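# Exogenous Block MDPs with a Fixed Number of Latent States Are Learnable in Polynomially Many Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning in the Exogenous Block MDP, where each observation mixes a small controllable state with temporally correlated noise. Existing polynomial guarantees need restricted dynamics, extra assumptions on the noise or the function class, or a simulator. We show that none of these is needed when the number $S$ of controllable states per layer is fixed. Given only a decoder class $\Phi$ that contains the true decoder, an $\varepsilon$-optimal policy can be learned from $(AH/\varepsilon)^{O_S(1)}\log|\Phi|$ episodes, where $A$ is the number of actions and $H$ is the horizon. The latent dynamics may be unknown, stochastic and time-varying, and the noise process is arbitrary. The analysis shows that exploration errors, which could compound at every layer, compound only $O_S(1)$ times. The result is statistical, and its exponent depends on $S$.

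## 1 Introduction

An agent that acts from camera images sees much that it cannot influence, such as traffic, weather and other people. This background can be far more complex than the system being controlled. One would like the cost of learning to depend on the controlled system alone.

The *Exogenous Block MDP* (Ex-BMDP) of Efroni et al. (2022a) formalizes this goal. Observations are generated from a finite *endogenous* state, which responds to actions, and an *exogenous* process, which does not. Without the exogenous process the model is a Block MDP, for which polynomial guarantees are known (Du et al., 2019; Misra et al., 2020). Mhammedi, Foster and Rakhlin (2023) gave an efficient, rate-optimal Block MDP algorithm, MusIK, and named exogenous noise as a direction for future work.

Published polynomial guarantees for the Ex-BMDP each rely on one of the following (Table 1):

1. Deterministic or nearly deterministic endogenous dynamics.
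2. Additional structure in the noise, the observations or the function class.
3. The ability to reset to previously visited states.

**Our contributions.** We prove that for every fixed number of endogenous states per layer, the Ex-BMDP has sample complexity polynomial in all other parameters (Theorem 3.1). We assume only decoder realizability and standard episodic access. No reachability, gap, separation or mixing condition is needed. To our knowledge, no polynomial bound was known in this regime.

We fall short of a fully polynomial bound, because the exponent grows with $S$. We also make no claim of computational efficiency.

**Table 1.** Guarantees for learning with exogenous noise. Dependence on $\varepsilon$ and on the log-size of the function class is omitted.

| | Episodes | General stochastic dynamics | Additional requirement |
|---|---|---|---|
| Uniform exploration | $A^H\,\mathrm{poly}(S,H)$ | Yes | None |
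| Efroni et al. (2022a) | $\mathrm{poly}(S,A,H)$ | No | Near-determinism |
| Efroni et al. (2022b) | $\mathrm{poly}(S,A,H)$ | Yes | Factored observations |
| Xie et al. (2023) | $\mathrm{poly}(S,A,H)$ | Yes | Bellman completeness |
| Mhammedi et al. (2024) | $\mathrm{poly}(S,A,H)$ | Yes | Resets |
| This paper | $(AH)^{O_S(1)}$ | **Yes** | **None** |

**Organization.** Section 2 gives the setting. Section 3 presents the algorithm and the main theorem, and Section 4 develops the tools behind it. Section 5 discusses open problems. Proofs not given in the text are in the appendices.

## 2 Problem Setting

An episode has layers $t=0,\dots,H$. The endogenous state $s_t\in[S]$ starts from an unknown distribution and evolves by $s_{t+1}\sim P_t(\cdot\mid s_t,a_t)$, where $a_t\in[A]$. The exogenous process $(\xi_t)$ has an arbitrary unknown law. It is drawn afresh in each episode, independently of the endogenous randomness, and is unaffected by actions.

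The learner observes $x_t\sim q_t(\cdot\mid s_t,\xi_t)$. For $t<H$ it also receives a reward $r_t\in[0,1]$, drawn with fresh randomness, whose mean depends only on $(t,s_t,a_t)$. There is an unknown decoder $\phi_\star$ with $\phi_\star(x_t)=s_t$ almost surely.

**Online reinforcement learning.** In each episode the learner runs a possibly history-dependent policy from layer $0$. Let $J(\pi)$ be the expected total reward and $J^\star=\sup_\pi J(\pi)$.

**Function approximation.** The learner's only prior knowledge about observations is a decoder class.

**Assumption 2.1 (Realizability).** The learner is given a finite class $\Phi$ of maps from observations to $[S]$, and $\phi_\star\in\Phi$.

### 2.1 Preliminaries

**Worlds.** A *hypothesis* is a pair $(P,\phi)$ of a latent model, including its initial distribution, and a decoder. A *world* is a hypothesis together with a distribution $D$ over *tables* $o=(o_t(s))_{t,s}$ that satisfy $\phi(o_t(s))=s$. In each episode a hidden table $o\sim D$ is drawn, independently of the latent randomness, and the learner sees $x_t=o_t(s_t)$.

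Appendix A shows that, after doubling $S$, every Ex-BMDP is a world in the following *normal form*. The observation space is finite. The only reward is a known terminal reward $R(s_H)\in[0,1]$, and $R\circ\phi$ is the same function for all $\phi\in\Phi$. We work in normal form except in the statement of Theorem 3.1.

For a history $\tau_t=(x_0,a_0,\dots,x_t)$ with labels $s_j=\phi(x_j)$, define
$$p(\tau_t)=P(s_0)\prod_{j<t}P_j(s_{j+1}\mid s_j,a_j)\cdot D\big[o_j(s_j)=x_j\text{ for all }j\le t\big].$$
Under a policy $\pi$, this history has probability $\pi(\tau_t)p(\tau_t)$, where $\pi(\tau_t)$ is the product of the action probabilities. We will often use the following property.

**(E)** Suppose that from layer $l$ onward, actions depend only on the true labels and on independent randomness. Then, given $\tau_l$, the remaining latent path is independent of the table.

**Latent values.** For $f:[S]\to[0,1]$, let $T_{l,r}f(s)=\max_\pi\mathbb E^\pi[f(s_r)\mid s_l=s]$. Let $\rho_{l,r}(s,y)$ be the largest probability of reaching $y$ at layer $r$ from $s$ at layer $l$. For $l\le t\le r$,
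$$\max_z\rho_{l,t}(s,z)\,T_{t,r}f(z)\le T_{l,r}f(s)\le\sum_z\rho_{l,t}(s,z)\,T_{t,r}f(z).\tag{1}$$
We omit layer subscripts when they are clear.

**Parameters.** Fix an integer $n\ge\max\{A,H,(2S)^{2S+3}\}$ and set
$$\sigma=n^{-4},\qquad\theta=\sigma^{2S+2},\qquad\beta=2n^2/\theta,\qquad W=\theta^{-(2S+3)},\qquad\zeta=\sigma/(2SW).$$
Every $O(1)$ depends only on $S$. We write $a\lesssim b$ for $a\le n^{O(1)}b$. An *accuracy* is a number $\gamma\in(0,1)$ with $\gamma\ge n^{-O(1)}$. Hidden constants may depend on the exponent of the accuracy in use.

**Soft policies.** For a function $f$ at layer $r$ and $t<r$, let
$$Q^f_t(s,a)=\sum_{z}P_t(z\mid s,a)\,T_{t+1,r}f(z),\qquad \pi_f(a\mid s)\propto\exp\big(\beta Q^f_t(s,a)\big).$$
This policy loses at most $(\log A)/\beta$ per step, so it is $\theta/2$-optimal for $f$ from every state. If $f$ is constant, $\pi_f$ is uniform.

## 3 Algorithm and Main Result

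### 3.1 Challenges and Related Work

Call a policy *endogenous* if it depends on observations only through $\phi_\star$. Under such a policy the latent state is independent of the noise, and objectives such as multi-step inverse kinematics are well specified (Lamb et al., 2022).

A learned policy is only approximately endogenous. Its mistakes correlate the state with the noise, which misspecifies the next regression and produces further mistakes. A layer-by-layer analysis like that of MusIK therefore risks a multiplicative loss at each layer. Error amplification is a real obstruction in related problems (Krishnamurthy et al., 2025).

Earlier work avoids this feedback in several ways. With deterministic dynamics one can explore by open-loop action sequences, which are exactly endogenous (Efroni et al., 2022a; Levine et al., 2024). Bellman completeness (Xie et al., 2023) and resets (Mhammedi et al., 2024) make squared Bellman errors estimable. Amortila et al. (2024) assume pushforward coverability, which correlated noise can violate. We keep the feedback and bound the number of times it can act.

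### 3.2 The Algorithm

Let $\mathcal H$ be the finite set of hypotheses obtained by pairing $\Phi$ with a fine grid of latent models. We first describe a learner that is given a prior over worlds.

> **Algorithm 1.** *Input:* a finitely supported prior over worlds with hypotheses in $\mathcal H$, and a budget $M$.
>
> 1. For $k=1,\dots,M$:
>    - Let $w_k$ be the current posterior over $\mathcal H$. Pair each $h\in\mathcal H$ with the posterior mean of $D$ given $h$. Let $\mathbb P^\pi_h$ be the trajectory law of the resulting world, and let $\bar{\mathbb P}^\pi=\mathbb E_{h\sim w_k}\mathbb P_h^\pi$.
>    - Run a policy that attains $\eta_k=\max_\pi\mathbb E_{h\sim w_k}\|\mathbb P^\pi_h-\bar{\mathbb P}^\pi\|_1$.
> 2. Draw $k$ uniformly from $[M]$ and $(P,\phi)\sim w_k$. Return the soft policy $\pi_R$ of $P$, executed through $\phi$.

The algorithm seeks information about the hypothesis only, so the complexity of the noise never enters. The minimax theorem then removes the prior. This reduction is standard (Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019; Foster et al., 2021). Averaging over nuisance parameters within each hypothesis appears in Liu et al. (2025). What is new here is the proof that the returned policy is good once little information remains available.

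### 3.3 Main Result

**Theorem 3.1.** *For every $S$ there is a constant $c(S)$ with the following property. For all $A,H,\Phi$ and $\varepsilon,\delta\in(0,1)$, there is an online algorithm that uses at most*
$$(2AH/\varepsilon)^{c(S)}\cdot\log(2|\Phi|)\cdot\log^2(2/\delta)$$
*episodes. In every Ex-BMDP with $S$ endogenous states per layer that satisfies Assumption 2.1, it returns a policy $\hat\pi$ with $J(\hat\pi)\ge J^\star-\varepsilon$ with probability at least $1-\delta$.*

The exogenous process need not be Markov or decodable. Since $S$ counts states per layer, the total number of latent states may grow with $H$. For example, combination locks have constant $S$ at every horizon, yet uniform exploration needs exponentially many episodes to solve them.

**Proof techniques.** Two pigeonhole arguments drive the proof.

- Every latent MDP can be explored through a hierarchy of subgoals of depth $O(S^2)$, independent of $H$. Crucially, the subgoals do not depend on how a decoder names its states.
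- Within one level of this hierarchy, errors can be amplified only $O(S^2)$ times. Each amplification requires a new pair of labels on which two decoders are confused.

The first argument is in the spirit of Simon's (1990) factorization forests, although it does not use that theorem.

## 4 Overview of Analysis

The analysis compares two worlds, indexed by $i\in\{1,2\}$. Superscripts indicate the hypothesis in which a quantity is computed. An observation $x_t$ has two labels, $s_t=\phi_1(x_t)$ and $u_t=\phi_2(x_t)$.

### 4.1 Key Analysis Tools: Probes, Plans and Overlap

"Reach state $y$" is not a usable subgoal, because two equally plausible decoders may name states differently, in a way that depends on the noise. We instead use subgoals that describe what can still be done from a state. Let $\chi(v)=\min\{1,\max\{0,v/\theta-1\}\}$.

**Definition 4.1 (Probe).** A *probe* of *rank* $k$ is a strictly increasing sequence of $k+1$ layers. Its first entry $t$ is its *base*. If its last entry is $e$, its *span* is $[t,e]$. In each latent model, a probe defines a function $[S]\to[0,1]$ at its base.

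- A probe of rank $0$ is the constant $1$.
- Let $f=(t,g)$, where $g$ is a probe with span $[m,e]$. Let $K$ be the transition matrix of $\pi_g$ from layer $t$ to layer $m$. Then
$$f(s)=\chi\big(T_{t,m}g(s)\big)\,\chi\big(U(s)\big),\qquad U(s)=\sum_y\Big(\rho_{t,e}(s,y)-W\sum_zK(s,z)\rho_{m,e}(z,y)\Big)_+.$$

Thus $f(s)>0$ means that $g$ can be attained from $s$, but that pursuing it forfeits some state that was reachable. In a combination lock, a long probe of rank one detects the good states, because only from these does uniform play forfeit anything.

A *target* is either a probe of rank at most $S$, or the reward $R$, which is based at $H$. A *plan* on $[l,r]$ divides the interval into consecutive *pieces* and assigns to each piece a target based at or after its end.

Hypothesis $i$ executes a plan $\mathfrak s$ by running, on each piece, its soft policy for that target through its own decoder. Call this policy $\pi^i_{\mathfrak s}$. The *overlap* of the two executions is
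$$\omega_{\mathfrak s}(\tau)=\prod_{t=l}^{r-1}\min\{\pi^1_{\mathfrak s}(a_t\mid s_t),\ \pi^2_{\mathfrak s}(a_t\mid u_t)\}.$$

There are $G\le n^{O(1)}$ choices of an end layer and a target. Let $\kappa=1/(2G)$, and let $|\mathfrak s|$ be the number of pieces. Then $\kappa^{|\mathfrak s|}$ sums to at most $2$ over all plans that start at layer $0$. Define $\nu_0=1$ and
$$\nu_t=\sum_{\mathfrak s\text{ on }[0,t]}\kappa^{|\mathfrak s|}\omega_{\mathfrak s},\qquad\mu_t=\nu_t\cdot(p_1+p_2),\qquad\eta=\sum_{t=0}^H\sum_{\tau_t}\nu_t(\tau_t)\,|p_1(\tau_t)-p_2(\tau_t)|.$$
Concatenating plans shows that for every plan $\mathfrak s$ on $[l,r]$,
$$\nu_l\cdot\omega_{\mathfrak s}\le\kappa^{-|\mathfrak s|}\nu_r.\tag{2}$$

The number $\eta$ measures how much the two worlds differ on behavior that both hypotheses would produce. Theorem 3.1 follows from the next deterministic statement (Appendix A).

**Theorem 4.2 (Two worlds).** *For any two worlds in normal form, the policy $\pi^2_R$ has suboptimality at most $1/n+n^{O(1)}\eta$ in world $1$.*

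### 4.2 A Hierarchy of Bounded Depth

A *task* $(l,s)\to(r,y)$ in one of the two models is *primitive* if $\rho_{l,r}(s,y)\ge n^{-3}$.

**Definition 4.3 (Levels).** Intervals of length at most one have level $0$. An *$N$-move* is a task $(t,s)\to(t',z)$ that satisfies one of the following:

- (a) $[t,t']$ has level at most $N$, and $\rho_{t,t'}(s,z)\ge\zeta$.
- (b) There is a probe $g$ of rank at most $S$, based at $t'$ and with span of level at most $N$, such that $\pi_g$ leads from $s$ to $z$ with probability at least $\zeta$.

An interval has level at most $N+1$ if, in both models, every primitive task inside it is a chain of at most $4(S+1)$ $N$-moves.

Having level at most $N$ is inherited by subintervals, and it implies having level at most $N+1$.

Let $\mathcal G_N$ consist of the probes of rank $0$, together with the probes of rank at most $S$ whose span has level at most $N-1$. An *$N$-plan* is a plan in which the target of each piece belongs to $\mathcal G_N$ and is based at the end of that piece. Appendix B proves the next two results.

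**Lemma 4.4 (Coverage).** *Let $[l,r]$ have level at most $N\le4S^2+1$, and let $\alpha$ be an accuracy. In either model, if $\rho_{l,r}(s,y)\ge\alpha$, then some $N$-plan with $O(1)$ pieces leads from $s$ to $y$ with probability at least $n^{-O(1)}$.*

**Theorem 4.5 (Bounded depth).** *The interval $[0,H]$ has level at most $4S^2+1$.*

### 4.3 Bounded Amplification within a Level

Call $\mu_t[s_t=s,u_t=u]$ the *mass* of the label pair $(s,u)$ at layer $t$. For a target $g$ based at $m$, let
$$\Delta_t^g(s,u)=\max_a|Q^{g,1}_t(s,a)-Q^{g,2}_t(u,a)|\quad(t<m),\qquad\Delta^g_m(s,u)=|g^1(s)-g^2(u)|.$$
Let $\mathrm{err}^g_t(\gamma)$ be the largest mass of a pair with $\Delta^g_t>\gamma$, or zero if there is no such pair.

Set $\gamma_0=1/(4\beta H)$. Let $E_N([l,r])$ be the maximum of $\mathrm{err}^g_t(\gamma_0)$ over $g\in\mathcal G_N$ and $l\le t<\mathrm{base}(g)\le r$. This measures how often the two hypotheses execute $N$-plans differently.

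When they execute these plans alike, each hypothesis can be tested along the other's optimal policy. Agreement then crosses a whole interval at the cost of a single polynomial factor (Appendix C).

**Lemma 4.6 (Value comparison).** *Let $l<r$, and let $[l,r]$ have level at most $N\le4S^2+1$. Let $g$ be a target based at or after $r$, and let $\gamma$ be an accuracy. Uniformly over $\gamma'\ge0$,*
$$\mathrm{err}^g_l(\gamma'+\gamma)\lesssim\mathrm{err}^g_r(\gamma')+E_N([l,r])+\eta.$$

This bound appears circular, since $E_N$ is itself a maximum of such errors. The next lemma breaks the circle.

**Lemma 4.7.** *Let $N\le4S^2+1$ and $\gamma_1=\gamma_0/(H+1)$. Suppose that $\mathrm{err}^g_{\mathrm{base}(g)}(\gamma_1)\lesssim\eta$ for all $g\in\mathcal G_N$. Then $E_N(I)\lesssim\eta$ for every interval $I$ of level at most $N$.*

*Proof.* For $g\in\mathcal G_N$ based at $m$, put $b_t^g=\mathrm{err}^g_t((m-t+1)\gamma_1)$, so that $b_t^g\ge\mathrm{err}_t^g(\gamma_0)$. Choose $\epsilon_0$ with $\eta\le\epsilon_0\lesssim\eta$ that bounds every $b^g_m$. By Lemma 4.6 there is $B$ with $2\le B\le n^{O(1)}$ such that, whenever $t<t'\le m$ and $[t,t']\subseteq I$,
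$$b^g_t\le B\max\{b^g_{t'},E_N([t,t']),\eta\},\qquad b_t^g\le B\max\{b^g_{t+1},\eta\}.\tag{3}$$
The second bound applies the lemma at level $0$, where $E_0=0$. Let $\epsilon_k=B^k\epsilon_0$.

Suppose that $I'\subseteq I$ has $E_N(I')>\epsilon_k$ for some $k\ge1$. Then $b_t^g>\epsilon_k$ for some $g$ based at $m$, with $t<m$ both in $I'$. Let $t_2$ be the first layer after $t$ with $b^g_{t_2}\le\epsilon_{k-1}$. Let $t_1$ be the last layer before $t_2$ with $b^g_{t_1}>\epsilon_k$.

By (3), the interval $[t_1,t_2]\subseteq I'$ has length at least two and satisfies $E_N([t_1,t_2])>\epsilon_{k-1}$. By the choice of its endpoints, at each interior layer some label pair has mass in $(\epsilon_{k-1},\epsilon_k]$.

If $E_N(I)>\epsilon_{S^2+1}$, repeating this step gives $S^2+1$ nested intervals. An interior layer of the smallest is interior to all of them. At that layer, the $S^2$ label pairs would have masses in $S^2+1$ disjoint ranges, which is impossible. Hence $E_N(I)\le B^{S^2+1}\epsilon_0\lesssim\eta$. ∎

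It remains to show that agreement on $N$-plans forces agreement on the probes in $\mathcal G_{N+1}$. Appendix D does this and completes the induction over levels.

## 5 Discussion

Long horizons, stochastic dynamics and correlated noise do not together prevent polynomial-sample learning. Any superpolynomial lower bound for the Ex-BMDP under decoder realizability must let the number of endogenous states per layer grow.

The main open question is whether the exponent can be made independent of $S$. Ours grows geometrically over $O(S^2)$ levels, and we have not tried to optimize it. A second question is whether the guarantee can be achieved with a regression oracle, as MusIK does for Block MDPs.

## A Proof of Theorem 3.1

**Normal form.** Before an episode, draw the exogenous path and one emission for each layer and state. This produces a table. Replace each observation $x$ by the vector $(\phi(x))_{\phi\in\Phi}$, which makes the observation space finite. For an unreachable state $s$, use the constant vector $s$.

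The learner also keeps a bit, initially $0$. After step $t$, with probability $1/(t+1)$, it overwrites the bit by a $\mathrm{Bernoulli}(r_t)$ draw. Append this bit to both the state and the observation, and let $R$ be its final value. The result is a world in normal form with $2S$ states, in which every policy has value $J(\pi)/H$. Rename $2S$ as $S$, and take the least admissible $n\ge16H/\varepsilon$.

**Bayes risk.** Fix round $k$ of Algorithm 1 and the data collected before it. Draw two hypotheses independently from $w_k$, each with its posterior mean table law, and let $\bar p=\mathbb E\,p_1$. For every plan $\mathfrak s$ that starts at layer $0$,
$$\sum_\tau\omega_{\mathfrak s}|p_1-p_2|\le\sum_\tau\pi^2_{\mathfrak s}|p_1-\bar p|+\sum_\tau\pi^1_{\mathfrak s}|p_2-\bar p|.$$
The policy $\pi_{\mathfrak s}^2$ depends only on hypothesis $2$, so the first sum on the right has expectation at most $\eta_k$. The same holds for the second. Summing over plans gives $\mathbb E\,\eta\le4\eta_k$.

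Given the data, the true and the returned hypotheses are independent draws from $w_k$, and policy values are linear in $D$. Theorem 4.2 therefore bounds the expected suboptimality by $1/n+n^{O(1)}\eta_k$.

By Pinsker's inequality, $\eta_k^2$ is at most twice the conditional mutual information between the hypothesis and episode $k$. The chain rule gives $\sum_k\mathbb E\,\eta_k^2\le2\log|\mathcal H|$. For every prior, the Bayes risk is thus at most
$$1/n+n^{O(1)}\sqrt{\log|\mathcal H|/M}.\tag{4}$$

**Removing the prior and the grid.** There are finitely many deterministic learners that play $M$ episodes and return a hypothesis. By the minimax theorem, some mixture of them has risk at most (4) in every world whose hypothesis lies in $\mathcal H$.

Choose the grid so that every distribution on $[S]$ is within $\ell_1$-distance $1/(4nM(H+1))$ of a grid point. Rounding the true model to the grid changes the law of the whole interaction, and every policy value, by at most $1/(4n)$. Moreover,
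$$\log|\mathcal H|\le\log|\Phi|+O(AH\log(nM)).$$
Hence some $M\le n^{O(1)}\log(2|\Phi|)$ makes the expected suboptimality at most $3/n$. In the original units this is at most $\varepsilon/4$.

**Confidence.** By Markov's inequality, one run is $\varepsilon/2$-optimal with probability at least $1/2$. Make $\lceil\log_2(2/\delta)\rceil$ independent runs. Evaluate each output to accuracy $\varepsilon/4$ using $O(H^2\varepsilon^{-2}\log(2/\delta))$ episodes, and return the best. ∎

## B Proofs of the Structural Results

### B.1 Proof of Lemma 4.4

We first split the task into primitive tasks and single steps. Let $v=\rho_{l,r}(s,y)$, and call a state $z$ at layer $t$ *near* if $\rho_{l,t}(s,z)\ge n^{-3}$. If $y$ is near, the task is primitive.

Otherwise, every successful trajectory of an optimal deterministic policy passes at some step from a near state to one that is not near. By a union bound, there are a layer $t$, a near state $z$, an action $a$ and a state $z'$ that is not near such that
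$$\rho_{l,t}(s,z)\,P_t(z'\mid z,a)\,\rho_{t+1,r}(z',y)\ge v/(HS^2)\ge v/n^2.$$
The product of the first two factors is less than $n^{-3}$. Hence $\rho_{t+1,r}(z',y)\ge nv$. Also $P_t(z'\mid z,a)\ge v/n^2$.

Repeat from $z'$. There are at most $\log_n(1/\alpha)=O(1)$ repetitions. Each single step is executed by a uniform action, which is a piece with a probe of rank $0$, and succeeds with probability at least $\alpha/n^3$.

Now induct on $N$. At level $0$, a uniform action suffices. At level $N+1$, each primitive task is a chain of $O(1)$ $N$-moves. A move of type (b) is one piece with target in $\mathcal G_{N+1}$. A move of type (a) is handled by the induction hypothesis with accuracy $\zeta$. Concatenating these $O(1)$ plans proves the lemma. ∎

### B.2 Probes Have Bounded Rank

**Lemma B.1.** *Every probe of rank $S+1$ is identically zero.*

*Proof.* Let $q=\theta/(2S)\ge\theta^2$. Suppose that $f=(t,g)$ is positive at $s$.

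Since $U(s)>\theta$, some $y$ has $\rho(s,y)\ge q$ and $\sum_zK(s,z)\rho(z,y)\le1/W$. Since $Tg(s)>\theta$ and $\pi_g$ is $\theta/2$-optimal, some $s'$ has $K(s,s')\ge q$ and $g(s')>0$. It follows that $\rho(s',y)\le1/(Wq)$.

If $f$ has rank $S+1$, iteration gives states $s_0,\dots,s_{S+1}$, and states $y_0,\dots,y_S$ in the last layer of the span, such that
$$\rho(s_i,s_{i+1})\ge q,\qquad\rho(s_i,y_i)\ge q,\qquad\rho(s_{i+1},y_i)\le1/(Wq).$$
We have $y_i=y_j$ for some $i<j$. By (1), $\rho(s_{i+1},y_i)\ge q^{j-i}\ge q^S$. This contradicts $W>q^{-(S+1)}$. ∎

### B.3 Proof of Theorem 4.5

Call a probe an *$N$-probe* if it has rank at most $S$ and its span has level at most $N$. For a state $z$ at layer $t$, write $Tf(z)=T_{t,\mathrm{base}(f)}f(z)$.

Let $\mathrm{rk}_N(t,e,z)$ be the largest rank of an $N$-probe $f$ with span in $[t,e]$ and $Tf(z)\ge\sigma$. Let $\Sigma_N(t,e)$ be its sum over all states in both models. Then $0\le\Sigma_N(t,e)\le2S^2$, and $\Sigma_N(t,e)$ is nondecreasing in $N$ and in $e$.

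**Lemma B.2.** *Suppose that $I$ has level greater than $N+1$. Then there are an interval $J\subseteq I$ of level greater than $N$ and a layer $e\in I$ with $e\ge\max J$ such that*
$$\Sigma_{N+2}(j,e)\ge\Sigma_N(j,e)+1\quad\text{for all }j\in J.$$

*Proof.* Let $[l,e]\subseteq I$ be a minimal interval of level greater than $N+1$. It has level at most $N+2$, because by (1) any primitive task across it splits at layer $e-1$ into two $(N+1)$-moves.

By minimality, one of the models has a primitive task $(l,s)\to(e,y)$ that is not a chain of at most $4(S+1)$ $N$-moves. We work in this model.

*Waypoints.* The *successor* of a state $w$ at a later layer is a state $w'$ in that layer that maximizes $\rho(w,w')\rho(w',y)$. By (1), this product is at least $\rho(w,y)/S$. Starting from $s$, we will take at most $2(S+1)$ successors. Each therefore satisfies
$$\rho(w,w')\ge n^{-3}S^{-(2S+2)}\ge S\sigma.$$
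By (1) again, every layer between $w$ and $w'$ contains a state $z$ with
$$\rho(w,z)\ge\sigma,\qquad\rho(z,w')\ge\sigma.\tag{5}$$

*Stages.* We try to solve the task in stages $k=S,S-1,\dots,0$, using at most four $N$-moves in each. Stage $k$ starts at a waypoint $(t,w)$ that satisfies the following invariant:

> Every $N$-probe $f$ of rank greater than $k$ with span in $[t,e]$ has $Tf(w)<\sigma^{2k+2}$.

The invariant is vacuous for $k=S$.

If $[t,e]$ has level at most $N$, one move completes the task. Otherwise let $t'$ be the first layer for which $J=[t,t']$ has level greater than $N$. Let $w'$ be the successor of $w$ at $t'$. By (5) at layer $t'-1$, two $N$-moves lead from $w$ to $w'$. By (1) and the invariant, every $N$-probe $f$ of rank greater than $k$ with span in $[t',e]$ has $Tf(w')<\sigma^{2k+1}$.

Let $\mathcal F$ be the set of $N$-probes $g$ of rank $k$ with span in $[t',e]$ and $Tg(w')\ge\sigma^{2k+1}$. If $\mathcal F$ is empty, then $k\ge1$, and stage $k-1$ can start at $(t',w')$.

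Otherwise choose $g\in\mathcal F$ with the latest base, and let $[m,e']$ be its span. Let $w''$ be the successor of $w'$ at $e'$. Let $K$ be the transition matrix of $\pi_g$ from $t'$ to $m$. There are two cases.

*Case 1: $\sum_zK(w',z)\rho(z,w'')\ge\sigma/(2W)$.* Some $z$ has $K(w',z)\ge\zeta$ and $\rho(z,w'')\ge\zeta$. Thus two $N$-moves lead from $w'$ to $w''$.

If $k=0$, then $m=e'=e$ and $w''=y$, so the task is complete.

If $k\ge1$, then $e'>m$, so no probe with span in $[e',e]$ belongs to $\mathcal F$. Every $N$-probe $f$ of rank at least $k$ with span in $[e',e]$ therefore satisfies $Tf(w'')\le Tf(w')/\sigma<\sigma^{2k}$. Stage $k-1$ can start at $(e',w'')$.

*Case 2: the sum is less than $\sigma/(2W)$.* Then $m>t'$, since otherwise the sum equals $\rho(w',w'')\ge\sigma$. Consider the probe $f=(t',g)$, which has rank $k+1$. The term indexed by $w''$ shows that $U(w')\ge\sigma/2\ge2\theta$. Also $Tg(w')\ge\sigma^{2k+1}\ge2\theta$. Hence $f(w')=1$.

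By Lemma B.1, $k+1\le S$. The span of $f$ lies in $[l,e]$, so $f$ is an $(N+2)$-probe.

For $j\in J$, take the state $z$ at layer $j$ given by (5). Then $Tf(z)\ge\sigma$, so $\mathrm{rk}_{N+2}(j,e,z)\ge k+1$. On the other hand, every $N$-probe $f'$ of rank greater than $k$ with span in $[j,e]$ has $Tf'(z)\le Tf'(w)/\sigma<\sigma$. So $\mathrm{rk}_N(j,e,z)\le k$, and the conclusion of the lemma holds.

The task cannot be completed in $4(S+1)$ moves, so Case 2 occurs at some stage. ∎

To prove Theorem 4.5, suppose that $[0,H]$ has level greater than $4S^2+1$. Apply Lemma B.2 for $N=4S^2,4S^2-2,\dots,0$, each time inside the interval just produced. This gives nested intervals $J_N$ and layers $e_N$ with $e_{N-2}\le e_N$.

Fix $j\in J_0$. Then $\Sigma_2(j,e_0)\ge1$, and for each $N\ge2$ in the list,
$$\Sigma_{N+2}(j,e_N)\ge\Sigma_N(j,e_N)+1\ge\Sigma_N(j,e_{N-2})+1.$$
The last of these quantities is at least $2S^2+1$, a contradiction. ∎

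## C Comparison Lemmas

Throughout this appendix, $[l,r]$ has level at most $N$, and $\epsilon=E_N([l,r])+\eta$. Let $\nu$ be a weight on histories $\tau_l$ with $0\le\nu\le\nu_l$. Write $|\nu|_i=\sum\nu p_i$ and $|\nu|=|\nu|_1+|\nu|_2$. Note that $\big||\nu|_1-|\nu|_2\big|\le\eta$.

For a policy $\pi$ on $[l,t]$, define
$$\langle F\rangle_i^\pi=\sum_{\tau_t}\nu(\tau_l)\,\pi(\tau_t)\,p_i(\tau_t)\,F(\tau_t),$$
where $\pi(\tau_t)$ includes only the actions from layer $l$ onward.

Fix an accuracy $\alpha$. For $[t,t']\subseteq[l,r]$, let the *cover* $\lambda^i_{t,t'}$ choose uniformly among all $N$-plans on $[t,t']$ with at most the number of pieces in Lemma 4.4. It executes the chosen plan using hypothesis $i$. We use the same symbol for its transition matrix in model $i$. There are $n^{O(1)}$ such plans, so
$$\rho^i_{t,t'}(s,z)\ge\alpha\quad\Longrightarrow\quad\lambda^i_{t,t'}(s,z)\ge n^{-O(1)}.\tag{6}$$

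**Lemma C.1.** *Let $t\le r$. Let $\pi$ be a policy on $[l,t]$ that concatenates at most three covers or uniform steps, from either hypothesis. Then for $|F|\le1$ and any set $\mathcal B$ of histories,*
$$|\langle F\rangle^\pi_1-\langle F\rangle_2^\pi|\lesssim\epsilon,\qquad\langle\mathbf 1_{\mathcal B}\rangle_i^\pi\lesssim\mu_t(\mathcal B)+\epsilon.$$

*Proof.* By averaging, it suffices to treat one plan $\mathfrak s$ with $O(1)$ pieces, each executed by one of the hypotheses. Call a step *discordant* if its label pair has $\Delta^g>\gamma_0$ for the current target $g$.

At any other step, the two soft policies agree within a factor $e^{2\beta\gamma_0}=e^{1/(2H)}$. If no step before layer $j$ is discordant, (2) therefore gives $\nu\pi\le2\nu\omega_{\mathfrak s}\lesssim\nu_j$ on the history up to $j$.

Summing over the first discordant step shows that histories containing one have total weight $\lesssim HS^2E_N([l,r])$ under $\nu\pi(p_1+p_2)$. On all other histories, $\nu\pi\lesssim\nu_t$. Both claims follow. ∎

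### C.1 Proof of Lemma 4.6

We reweight a cover to simulate one model's optimal policy, and apply the other model's Bellman inequality along it. Similar pairings of density ratios and values are used in offline reinforcement learning (Zhan et al., 2022).

Take $\alpha=\gamma/(4HS)$. Fix a pair $(s,u)$ at layer $l$ with $\Delta_l^g(s,u)>\gamma'+\gamma$, and let $\nu$ be $\nu_l$ restricted to this pair. By symmetry, assume that some action $a$ has
$$Q^{g,1}_l(s,a)-Q^{g,2}_l(u,a)>\gamma'+\gamma.$$
Let $\pi^\star$ play $a$ and then follow a deterministic optimal policy for $g^1$ in model $1$. Let $d_t$ be its state distribution in that model, started from $s$.

Put $Y_l=Q^{g,2}_l(u,a)$, and $Y_t=T^2g^2(u_t)$ for $t>l$. Define
$$w_t(z)=\frac{\mathbf 1\{d_t(z)\ge\alpha\}\,d_t(z)}{\lambda^1_{l,t}(s,z)},\qquad F_t=w_t(s_t)\cdot A\,\mathbf 1\{a_t=\pi^\star(s_t)\}\cdot(Y_{t+1}-Y_t),$$
with $0/0=0$. By (6), $|F_t|\lesssim1$.

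Let $\pi_t$ run $\lambda^1_{l,t}$ and then take a uniform action. In world $2$, the Bellman inequality holds conditionally on the history and the action, so $\langle F_t\rangle_2^{\pi_t}\le0$. In world $1$, property (E) gives
$$\langle F_t\rangle_1^{\pi_t}=\big\langle\mathbf 1\{d_t(s_t)\ge\alpha\}(Y_{t+1}-Y_t)\big\rangle_1^{\pi^\star}\ge\langle Y_{t+1}-Y_t\rangle_1^{\pi^\star}-S\alpha|\nu|_1.$$
Applying Lemma C.1 and summing over $t$ gives
$$\langle Y_r\rangle_1^{\pi^\star}\le\big(Q^{g,2}_l(u,a)+HS\alpha\big)|\nu|_1+n^{O(1)}\epsilon.$$

At layer $r$, we have $T^1g^1(s_r)\le Y_r+\gamma'$ outside the set $\mathcal B=\{\Delta_r^g>\gamma'\}$. Reweighting by $w_r$ and using Lemma C.1 gives
$$\langle\mathbf 1_{\mathcal B}\rangle_1^{\pi^\star}\le S\alpha|\nu|_1+n^{O(1)}\big(\mathrm{err}^g_r(\gamma')+\epsilon\big).$$
Since $\langle T^1g^1(s_r)\rangle_1^{\pi^\star}=Q_l^{g,1}(s,a)|\nu|_1$ and $(H+1)S\alpha\le\gamma/2$, we obtain
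$$(\gamma/2)|\nu|_1\lesssim\mathrm{err}^g_r(\gamma')+\epsilon.$$
The mass of the pair is $|\nu|\le2|\nu|_1+\eta$, which proves the lemma. ∎

### C.2 Comparing Reachability

For an observation $x$ at layer $r\ge t$, let $p_i(\tau_t;x)$ be $p_i(\tau_t)$ multiplied by the conditional probability, in world $i$, that $o_r(\phi_i(x))=x$. For each label $y$, these numbers sum to $p_i(\tau_t)$ over $x\in\phi_i^{-1}(y)$. Define
$$L^i_{l,r}(\tau_l,x)=\rho^i_{l,r}\big(\phi_i(x_l),\phi_i(x)\big)\,p_i(\tau_l;x).$$
Up to the factor $p_i(\tau_l)$, this is the best chance of reaching the *observation* $x$. It can therefore be compared across hypotheses without matching their labels. It is a conditional form of the cumulative reachability of Xie et al. (2023).

**Lemma C.2.** *For every accuracy $\gamma$,*
$$\sum_{\tau_l,x}\nu\,\big|L^1_{l,r}-L^2_{l,r}\big|\le\gamma|\nu|+n^{O(1)}\epsilon.$$

*Proof.* By symmetry, it suffices to bound $\sum\nu\psi(L^1-L^2)$ by $\gamma|\nu|_1+n^{O(1)}\epsilon$ for every function $\psi(\tau_l,x_r)\in[0,1]$. Take $\alpha=\gamma/(3HS^2)$.

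For each $y\in[S]$, let $\pi^y$ be a deterministic optimal policy in model $1$ for reaching $y$ at layer $r$. Run it from $s$. At each layer, discard the mass on any state whose current surviving occupancy is below $\alpha$. Let $d_t^y(s,z)$ be the occupancy that remains. Each entry is zero or at least $\alpha$, and at most $(H+1)S\alpha$ is discarded in total. Define
$$w_t^y=\frac{d^y_t(s_l,s_t)}{\lambda^1_{l,t}(s_l,s_t)},\qquad v_t=\frac{\mathbf 1\{\rho^2_{t,r}(u_t,u_r)\ge\alpha\}\,\rho^2_{t,r}(u_t,u_r)}{\lambda^2_{t,r}(u_t,u_r)}.$$
Both are $\lesssim1$ by (6).

Consider two hybrid experiments, in which $\circ$ denotes concatenation:
$$X^i_t=\big\langle w_t^{s_r}\,v_t\,\psi\big\rangle_i^{\lambda^1_{l,t}\circ\lambda^2_{t,r}},$$
$$Z^i_t=\big\langle w_t^{s_r}\,A\,\mathbf 1\{a_t=\pi^{s_r}(s_t)\}\,v_{t+1}\,\psi\big\rangle_i^{\lambda^1_{l,t}\circ\mathrm{unif}\circ\lambda^2_{t+1,r}}.$$
By Lemma C.1, $|X^1_t-X^2_t|\lesssim\epsilon$ and $|Z^1_t-Z^2_t|\lesssim\epsilon$.

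*In world 1, $X^1_{t+1}\le Z^1_t$.* Fix $\tau_l$, the table and a label $y$. The expectation of $\mathbf 1\{s_r=y\}v_{t+1}\psi$ under $\lambda^2_{t+1,r}$ is then a nonnegative function of $s_{t+1}$ alone. By (E), $Z_t^1$ integrates this function against the one-step image of $d_t^y$ under $\pi^y$. Meanwhile, $X^1_{t+1}$ integrates it against the smaller measure $d^y_{t+1}$.

*In world 2, $Z_t^2$ is at most $X_t^2$ plus a small error.* Fix $\tau_t$ and $x_r=x$. These determine $w_t^{s_r}$, $\psi$ and the action $a=\pi^{s_r}(s_t)$. By (E), their contributions to $Z_t^2$ and $X_t^2$ share the factor
$$\nu(\tau_l)\,\lambda^1_{l,t}(\tau_t)\,p_2(\tau_t;x)\,w_t^{s_r}\,\psi.$$
In $Z_t^2$, this factor is multiplied by at most
$$\sum_{u'}P^2_t(u'\mid u_t,a)\,\rho^2_{t+1,r}(u',u_r)\le\rho^2_{t,r}(u_t,u_r).$$
In $X^2_t$, it is multiplied by at least $\rho^2_{t,r}(u_t,u_r)-\alpha$. Since $\sum_xp_2(\tau_t;x)=Sp_2(\tau_t)$,
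$$Z_t^2-X_t^2\le S\alpha\sum_y\langle w_t^y\rangle_2^{\lambda^1_{l,t}}\le S^2\alpha|\nu|_1+n^{O(1)}\epsilon.$$
The last step uses Lemma C.1 and $\langle w_t^y\rangle_1^{\lambda^1_{l,t}}\le|\nu|_1$.

Chaining these inequalities over $t$ gives
$$X_r^1\le X_l^2+HS^2\alpha|\nu|_1+n^{O(1)}\epsilon.$$
Finally, (E) gives $X_l^2\le\sum\nu\psi L^2$ and $X_r^1\ge\sum\nu\psi L^1-(H+1)S^2\alpha|\nu|_1$. The choice of $\alpha$ completes the proof. ∎

## D Proof of Theorem 4.2

Call a target $g$ *shared* if $\mathrm{err}^g_{\mathrm{base}(g)}(\gamma)\lesssim\eta$ for every accuracy $\gamma$. Probes of rank $0$ and the reward $R$ are shared. Write $\omega_g$ for the overlap of a single piece with target $g$.

**Lemma D.1.** *Let $[t,m]$ have level at most $N$, with $E_N([t,m])\lesssim\eta$. Let $g$ be a shared target based at $m$. Then for $0\le\nu\le\nu_t$, $i\in\{1,2\}$ and every accuracy $\gamma$,*
$$\sum_{\tau_m}\nu\,(\pi_g^i-\omega_g)\,p_i\le4\beta H\gamma|\nu|+n^{O(1)}\eta.$$

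*Proof.* The left side is the total mass lost by running the overlap in place of $\pi^i_g$. At a pair with $\Delta_j^g\le2\gamma$, the fraction lost in step $j$ is at most $1-e^{-4\beta\gamma}\le4\beta\gamma$. By Lemma 4.6, all other pairs have mass $\lesssim\eta$. By (2), the overlap reaches them with total weight $\lesssim\eta$. Sum over $j$. ∎

**Lemma D.2.** *Suppose that $E_N(I)\lesssim\eta$ for every interval $I$ of level at most $N$. Then every probe in $\mathcal G_{N+1}$ is shared.*

*Proof.* We induct on rank. Let $f=(t,g)\in\mathcal G_{N+1}$, where $g$ has span $[m,e]$ and is shared. Fix a pair $(s,u)$ at layer $t$, and let $\nu$ be $\nu_t$ restricted to it. Let $\gamma$ be an accuracy.

By Lemma 4.6, $|T^1g^1(s)-T^2g^2(u)|\le2\gamma$ unless $|\nu|\lesssim\eta$. This handles the first factor of $f$.

For the second factor, define
$$\widetilde L^i(\tau_t,x)=\sum_{\tau_m\text{ extending }\tau_t}\pi^i_g(\tau_m)\,L^i_{m,e}(\tau_m,x).$$
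By (E), this equals $\sum_zK^i(\phi_i(x_t),z)\,\rho^i_{m,e}(z,\phi_i(x))\,p_i(\tau_t;x)$. Hence
$$\sum_{\tau_t,x}\nu\,\big(L^1_{t,e}-W\widetilde L^1\big)_+=U^1(s)\,|\nu|_1,\tag{7}$$
and the same sum in world $2$ equals $U^2(u)|\nu|_2$.

Lemma C.2 bounds $\sum\nu|L^1_{t,e}-L^2_{t,e}|$. Since $\sum_xL^i_{m,e}(\tau_m,x)\le Sp_i(\tau_m)$, we also have
$$\sum\nu\,|\widetilde L^1-\widetilde L^2|\le\sum\nu\,\omega_g\,|L^1_{m,e}-L^2_{m,e}|+S\sum_{i}\sum\nu\,(\pi_g^i-\omega_g)\,p_i.$$
For the first term, apply Lemma C.2 to the weight $\kappa\nu\omega_g\le\nu_m$ and divide by $\kappa$. This gives the bound $\gamma|\nu|+n^{O(1)}\eta$. Lemma D.1 bounds the second term.

Combining these bounds with (7) gives
$$\big|U^1(s)|\nu|_1-U^2(u)|\nu|_2\big|\le10SW\beta H\gamma\,|\nu|+n^{O(1)}\eta.$$
We have $0\le U^i\le S$ and $\big||\nu|_i-|\nu|/2\big|\le\eta/2$. Hence $|U^1(s)-U^2(u)|\le21SW\beta H\gamma$ unless $|\nu|\lesssim\eta$.

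The function $\chi$ is $(1/\theta)$-Lipschitz. Thus $|f^1(s)-f^2(u)|\le23SW\beta H\gamma/\theta$ unless the pair has mass $\lesssim\eta$. Since $\gamma$ is an arbitrary accuracy and there are at most $S$ ranks, $f$ is shared. ∎

*Proof of Theorem 4.2.* The probes in $\mathcal G_0$ are shared. If those in $\mathcal G_N$ are shared, Lemma 4.7 gives $E_N(I)\lesssim\eta$ on every interval of level at most $N$. Lemma D.2 then shows that those in $\mathcal G_{N+1}$ are shared.

Carry this induction to $N=4S^2+1$. The number of steps depends only on $S$, so all exponents remain $O(1)$. By Theorem 4.5, $[0,H]$ has level at most $N$, and so $E_N([0,H])\lesssim\eta$.

Now apply Lemma D.1 with $g=R$, $t=0$, $\nu=1$ and $\gamma=1/(16\beta Hn)$. Here $|\nu|=2$. The value of $\pi^2_R$ in world $1$ is at least
$$\sum\omega_R\,p_1R\ \ge\ \sum\pi^1_R\,p_1R-\frac1{2n}-n^{O(1)}\eta.$$
The policy $\pi^1_R$ is $\theta/2$-optimal in the latent model of world $1$. No policy can exceed the latent optimum, since for each fixed table it acts as a latent policy. As $\theta\le1/n$, the suboptimality of $\pi_R^2$ in world $1$ is at most $1/n+n^{O(1)}\eta$. ∎
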